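# The Stepsize Limit of Accelerated SGD for Overparameterized Linear Regression Can Be Exceeded by Exactly a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $N$ samples, accelerated stochastic gradient descent (ASGD) learns the eigen-directions with $\lambda_i\gtrsim1/(\gamma N)$, where $\gamma$ is its large stepsize. The dimension-free analysis of Li et al. (2023) requires $\gamma\lesssim1/\sum_{i>\tilde\kappa}\lambda_i$, where the parameter $\tilde\kappa$ measures how far the method looks ahead. We determine how much this limit can be improved for polynomially decaying spectra. We show that (i) the same algorithm can exceed it by a factor $\log N$, at a small cost in variance; and (ii) no schedule of bounded stepsizes and of momentum parameters in $[0,1]$ gains more, on any target. For the last iterate, the lower bound extends to arbitrarily long steps, with an extra term polylogarithmic in $\tilde\kappa$. As a special case, on noiseless targets with source exponent $\zeta$ up to the saturation point of SGD, the best such heavy ball schedule has risk $\Theta((N\log N)^{-\zeta})$, whereas every SGD schedule has risk $\Omega(N^{-\zeta})$.

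## 1 Introduction

Momentum (Polyak, 1964; Nesterov, 1983) lengthens the steps taken along flat directions, but it also stores the noise of past gradients. In least squares this noise is proportional to the current risk, so it can feed on itself. Jain et al. (2018) showed that ASGD, which has one more stepsize than the classical methods, can accelerate in spite of this feedback. Li et al. (2023) extended the result to the overparameterized regime. They introduced a free integer $\tilde\kappa$ and chose the four parameters of ASGD so that

$$\delta\le\frac1{2\psi\operatorname{tr}(\mathbf H)},\qquad\delta\le\gamma\le\frac1{2\psi\sum_{i>\tilde\kappa}\lambda_i},\qquad\beta=\frac{\delta}{\psi\tilde\kappa\gamma},\qquad\alpha=\frac1{1+\beta}.\tag{1.1}$$

Here $\lambda_i$ are the eigenvalues of the data covariance $\mathbf H$, and $\psi$ is a fourth moment constant. Their risk bound leaves the signal below the eigenvalue $1/(\gamma N)$ unlearned. The upper limit on $\gamma$ therefore decides how much of the spectrum ASGD can reach.

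This limit keeps the iterates stable forever, which is more than a run of $N$ steps needs. A method could be unstable for a while, restart its momentum, or mix in very long steps. We ask how much all of these devices together can gain.

**Contributions.** We answer this question for $\lambda_i\asymp i^{-a}$ with $a>1$.

- We prove an instance-dependent lower bound for all schedules. With bounded stepsizes, momentum in $[0,1]$ and look-ahead $\tilde\kappa$, a constant fraction of the signal below the eigenvalue $\sum_{i>\tilde\kappa}\lambda_i/(CN\log N)$ is never learned. A version for the last iterate needs no bound on the stepsizes.
- We show that the logarithm is attained. Tail-averaged ASGD with constant parameters reaches this cutoff once the upper limit on $\gamma$ in (1.1) is dropped.
- We find the exact benefit of heavy ball momentum at batch size one. It beats every SGD schedule by an unbounded factor, but no schedule with momentum in $[0,1]$ improves the exponent of the risk.
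- Our main tool is a lower bound on the growth of the determinant of a $2\times2$ second moment matrix. It replaces the eigenvalue analysis of the iteration matrix, which is unavailable when the parameters change at every step.

**Notation.** We write $\|\mathbf v\|^2_{\mathbf H_{k:l}}=\sum_{k<i\le l}\lambda_i(\mathbf v)_i^2$ and $\|\mathbf v\|^2_{\mathbf I_{k:l}}=\sum_{k<i\le l}(\mathbf v)_i^2$, where $(\mathbf v)_i$ is the $i$-th coordinate in the eigenbasis of $\mathbf H$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $a,\lambda_\pm,\psi_0,\psi$ from Section 3.2 and on quantities declared fixed. They never depend on $N$, the lag $K$, the schedule or the target.

## 2 Related Work

The known lower bounds for stochastic momentum in this setting concern constant parameters. Kidambi et al. (2018) and Liu and Belkin (2018) give instances on which classical momentum is no faster than SGD, and Paquette and Paquette (2021) reach a similar conclusion in a high-dimensional limit. Closest to our work, Morwani et al. (2026) bound the asymptotic contraction rate of heavy ball for all spectra and of ASGD for power laws. Wang et al. (2026) find the stability thresholds of the heavy ball and Nesterov methods, and their risk inside the stable region. These results cover neither schedules nor the finite-time use of unstable parameters.

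Schedules can improve the exponent when the look-ahead grows with time (Yarotsky and Velikanov, 2024; Ferbach et al., 2025). For heavy ball the evidence has been mixed. Zhang et al. (2024) prove a polynomial gain when the gradient noise does not grow with the risk. With sampling noise, Yarotsky and Velikanov (2024) observe that the classical accelerated schedule diverges, while Bordelon and Mori (2026) report a better exponent from numerically optimized schedules. Methods with many momentum vectors (Yarotsky, 2025) lie outside the class that we study.

Long steps alone accelerate deterministic gradient descent (Altschuler and Parrilo, 2023), so they cannot be dismissed in advance. In that setting, Tsai et al. (2026) and Jung et al. (2026) obtain lower bounds by counting long steps and by examining record times. Our treatment of long steps is similar in spirit, but it is driven by sampling noise.

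We use the standard expansion of the risk into signal and noise propagators (Paquette and Paquette, 2021; Yarotsky and Velikanov, 2024). Viewing the state as a ray and tracking its area in phase space is borrowed from beam optics (Courant and Snyder, 1958).

## 3 Preliminaries

### 3.1 Linear Regression and Scheduled ASGD

We minimize $L(\mathbf w)=\frac12\mathbb E(y-\langle\mathbf w,\mathbf x\rangle)^2$ over an infinite-dimensional Hilbert space. Let $\mathbf w^*$ be the minimizer and $\mathbf H=\mathbb E[\mathbf x\mathbf x^\top]$. The excess risk of a random output is
$$\mathcal E(\mathbf w)=\mathbb E[L(\mathbf w)]-L(\mathbf w^*)=\tfrac12\mathbb E\|\mathbf w-\mathbf w^*\|_{\mathbf H}^2.$$

A *schedule* is a deterministic sequence of stepsizes $\delta_t,h_t\ge0$ and momentum parameters $c_t\in[0,1]$, for $0\le t<N$. It may depend on $N$ and on the problem instance. Starting from $\mathbf u_0=\mathbf w_0$ and $\mathbf m_0=\mathbf 0$, step $t$ draws a fresh sample, computes $\mathbf g_t=(\langle\mathbf u_t,\mathbf x_t\rangle-y_t)\mathbf x_t$, and sets

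$$\mathbf w_{t+1}=\mathbf u_t-\delta_t\mathbf g_t,\qquad\mathbf m_{t+1}=c_t\mathbf m_t-h_t\mathbf g_t,\qquad\mathbf u_{t+1}=\mathbf w_{t+1}+\mathbf m_{t+1}.\tag{3.1}$$

The tail average is $\overline{\mathbf w}_{s:N}=(N-s)^{-1}\sum_{t=s+1}^N\mathbf w_t$.

Let $K\ge1$ be an integer. We say that a schedule has *lag $K$* if
$$c_t\delta_t\le Kh_t\quad\text{for all }t.$$
It is *$B$-short* if in addition $\delta_t\le B$ and $Kh_t\le B$ for all $t$. This covers the following methods.

- SGD ($c_t=0$), heavy ball ($\delta_t=0$) and Nesterov's method ($h_t=c_t\delta_t$) have lag $1$.
- The ASGD of Li et al. (2023) is (3.1) with $c=\alpha(1-\beta)$ and $h=(1-\alpha)(\gamma-\delta)$. Keep all of (1.1) except the upper limit on $\gamma$, and let $\gamma\ge2\delta$. Then $c\delta/h\le2\psi\tilde\kappa$ and $h\le\delta/(\psi\tilde\kappa)$. So the method has lag $K=\lceil2\psi\tilde\kappa\rceil$ and is $B$-short for a constant $B$.

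### 3.2 Assumptions

Our first assumption describes the spectrum.

**Assumption 3.1 (Polynomial decay).** The eigenvalues are nonincreasing, and $\lambda_-i^{-a}\le\lambda_i\le\lambda_+i^{-a}$ for some $a>1$ and $\lambda_\pm>0$.

The second is the two-sided moment condition of Zou et al. (2021). Gaussian data satisfy it with $\psi_0=1$ and $\psi=3$.

**Assumption 3.2 (Fourth moment condition).** There are $\psi_0>0$ and $\psi\ge1$ such that, for all PSD $\mathbf A$,
$$\mathbf{HAH}+\psi_0\operatorname{tr}(\mathbf{HA})\mathbf H\preceq\mathbb E[\mathbf x\mathbf x^\top\mathbf A\mathbf x\mathbf x^\top]\preceq\psi\operatorname{tr}(\mathbf{HA})\mathbf H.$$

**Assumption 3.3 (Noise condition).** The residual $y-\langle\mathbf w^*,\mathbf x\rangle$ is independent of $\mathbf x$, with mean zero and variance $\sigma^2\ge0$.

## 4 Main Results

We first introduce the stepsize limit and the effective dimension:
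$$\gamma_K=\frac1{\sum_{i>K}\lambda_i},\qquad k^*(\gamma)=\max\Big\{k:\lambda_k\ge\frac1{\gamma N}\Big\},$$
with $\max\emptyset=0$. Under Assumption 3.1 we have $\gamma_K\asymp K^{a-1}$, and the limit in (1.1) reads $\gamma\lesssim\gamma_K$. Throughout, $N\ge2$ and $K\le N$.

### 4.1 Risk Lower Bounds for Every Schedule

**Theorem 4.1.** Fix $B\ge1$. Under Assumptions 3.1–3.3, there is a constant $C$ such that every $B$-short schedule with lag $K$ satisfies, for every $\mathbf w^*$ and every $0\le s<N$,
$$\mathcal E(\overline{\mathbf w}_{s:N})\ge\frac1{32}\|\mathbf w_0-\mathbf w^*\|^2_{\mathbf H_{k^*:\infty}},\qquad k^*=k^*(C\gamma_K\log N).$$

The next theorem removes all upper bounds on the stepsizes.

**Theorem 4.2.** Under Assumptions 3.1–3.3, there is a constant $C$ such that every schedule with lag $K$ satisfies, for every $\mathbf w^*$,
$$\mathcal E(\mathbf w_N)\ge\frac1{32}\|\mathbf w_0-\mathbf w^*\|^2_{\mathbf H_{k^*:\infty}},\qquad k^*=k^*\big(C\gamma_K(\log N+\log^{3a}(2K))\big).$$
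If $c_t=0$ for all $t$, the same holds with $k^*=k^*(C)$.

**Remark 4.3.** Neither theorem assumes stability or any regularity of the schedule, and both hold with noiseless labels. They show that polynomial acceleration requires a polynomial look-ahead: to reach the eigenvalue $N^{-1-\varepsilon}$, one needs $K\gtrsim N^{\varepsilon/(a-1)}$ up to logarithms. The DANA-decaying schedule of Ferbach et al. (2025) has lag of order $N^{1/a}$. Up to logarithms, this is the least lag that can reach the eigenvalue $N^{-(2-1/a)}$.

### 4.2 Risk Upper Bound beyond the Stepsize Limit

The following bound holds for every spectrum with finite trace.

**Theorem 4.4.** Suppose Assumptions 3.2 and 3.3 hold. Use constant parameters with $h>0$, put $\Gamma=Nh$, and suppose that
$$1-c\le8/N,\qquad\delta\le\Gamma,\qquad\delta+h\le\frac1{4\psi\operatorname{tr}(\mathbf H)},\qquad s\le N/2.$$
Let $k^*=k^*(\Gamma)$ and $k_0=\lfloor\delta/(4\psi h)\rfloor$. Then $\mathcal E(\overline{\mathbf w}_{s:N})\le C(\mathrm{Bias}+\mathrm{Var})$ for an absolute constant $C$, where
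$$\mathrm{Bias}=\frac1{\Gamma N}\|\mathbf w_0-\mathbf w^*\|^2_{\mathbf I_{0:k^*}}+\|\mathbf w_0-\mathbf w^*\|^2_{\mathbf H_{k^*:\infty}},$$
$$\mathrm{Var}=\exp\Big(5\psi\Gamma\sum_{i>k_0}\lambda_i\Big)\big(\sigma^2+\psi\|\mathbf w_0-\mathbf w^*\|_{\mathbf H}^2\big)\Big[\frac{k^*}N+N\Gamma^2\sum_{i>k^*}\lambda_i^2\Big].$$

**Remark 4.5.** In the notation of (1.1), take $\beta=4/N$ and $\gamma\ge2\delta$. Then $\Gamma\asymp\gamma$ and $k_0\ge\lfloor\tilde\kappa/4\rfloor$. So, for polynomial spectra, exceeding the limit on $\gamma$ by a factor $M$ costs a factor $e^{O(M)}$ in variance. When the bracket is polynomially small, we can afford $M\asymp\log N$.

To state rates, we use the source class
$$\mathcal S_\zeta=\Big\{\mathbf w^*:\ \sum_{i:\lambda_i\le\lambda}\lambda_i(\mathbf w_0-\mathbf w^*)_i^2\le\lambda^\zeta\ \text{ for all }\lambda>0\Big\}.$$

**Corollary 4.6.** Suppose Assumptions 3.1–3.3 hold with $\sigma\le1$. Fix $B\ge1$ and $0\le\vartheta<1/a$, and let $K\le N^\vartheta$. Take infima over $B$-short schedules with lag $K$ and over $s$. As $N\to\infty$, the following hold.

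1. Let $\mathbf w_0-\mathbf w^*$ be an eigenvector with eigenvalue $\lambda=\lambda(N)$ and unit $\mathbf H$-norm. If $\lambda\gamma_KN\log N\to\infty$, then $\inf\mathcal E(\overline{\mathbf w}_{s:N})\to0$. If $\lambda\gamma_KN\log N\to0$, then $\inf\mathcal E(\overline{\mathbf w}_{s:N})\ge1/32$ eventually.
2. For fixed $\zeta>0$ with $(1+(a-1)\vartheta)(\zeta+1/a)<1$,
$$\inf\ \sup_{\mathbf w^*\in\mathcal S_\zeta}\mathcal E(\overline{\mathbf w}_{s:N})\asymp(\gamma_KN\log N)^{-\zeta}.$$

For $K=1$, both the heavy ball method and Nesterov's method attain these bounds.

The condition in part 2 says that the rate is polynomially slower than the statistical rate $N^{-\zeta/(\zeta+1/a)}$ for noisy labels.

## 5 Comparison between Heavy Ball and SGD

Li et al. (2023, Appendix C) find that, within their stable range of parameters, the bias of heavy ball never decays faster than that of SGD. Corollary 4.6 shows that a logarithmic gain is available outside that range. The next theorem compares the last iterates of the two methods when both have optimal schedules.

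**Theorem 5.1.** Suppose Assumptions 3.1–3.3 hold with $\sigma=0$, and fix $0<\zeta\le2-1/a$. With no upper bound on the stepsizes,
$$\inf_{\text{heavy ball schedules}}\ \sup_{\mathbf w^*\in\mathcal S_\zeta}\mathcal E(\mathbf w_N)\asymp(N\log N)^{-\zeta},\qquad\inf_{\text{SGD schedules}}\ \sup_{\mathbf w^*\in\mathcal S_\zeta}\mathcal E(\mathbf w_N)\gtrsim N^{-\zeta}.$$
The lower bound for heavy ball also holds for every schedule of Nesterov's method.

**Remark 5.2.** Heavy ball is often written with a gradient buffer of decay $\beta_t$ and a learning rate $\mathrm{lr}_t$. In that form $c_t=\beta_t\mathrm{lr}_t/\mathrm{lr}_{t-1}$, so all nonincreasing learning rates are covered. A fixed batch size changes only the constants in our lower bounds. Hence the better exponent seen numerically by Bordelon and Mori (2026) can persist as $N\to\infty$ only through steps with $c_t>1$.

## 6 Proof Sketch

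Let $P_t$ be the total weight of the gradients in $\mathbf u_t$, which we call the *progress*. Directions with $\lambda_iP_N\le1/2$ are not learned. The difficulty is to show that any schedule with large progress generates too much noise.

### 6.1 Growth of the Determinant

Consider the second moment matrix of position and momentum in the direction $\lambda_i$. The mean dynamics multiplies its determinant by $c_t^2(1-\delta_t\lambda_i)^2$, whatever $h_t$ is, and the noise increases it.

Now take the indices $k<i\le2k$, where $k$ is a large multiple of $K$. In one step, the look-ahead removes a fraction of order $Kh_t\lambda_k$ of the determinant. For slowly varying parameters, the noise adds a fraction of order $kh_t\lambda_k$, which is larger. A general schedule could try to avoid the noise by taking steps only when the oscillating position is close to zero. We show that steering the position back to zero creates a comparable amount of noise.

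It follows that accumulating $\sum_th_t=M\gamma_K$ within one lifetime of the momentum amplifies the risk by $e^{\Omega(M)}$, up to polynomial factors. A polynomial fraction of this risk leaks into small eigenvalues and stays there. Hence $M\lesssim\log N$ and $P_N\lesssim\gamma_KN\log N$.

### 6.2 Long Steps

The argument above does not control progress made by a few long steps. A group of about $K$ samples that makes progress $\Lambda$ injects noise of relative size $\Lambda^{1/a}/K$ into eigenvalues below $1/\Lambda$. If such groups made a sizable fraction of the total progress, each would amplify the noise of the previous one before it could decay. This bounds the fraction at each dyadic scale $\Lambda$, and the bounds are summable.

## 7 Conclusion

For polynomially decaying spectra, the stepsize limit of Li et al. (2023) can be exceeded by a factor $\log N$, and scheduling gains nothing further. Polynomial acceleration has to come from the look-ahead $\tilde\kappa$.

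Our lower bounds concern the expected risk of predetermined schedules with momentum in $[0,1]$. With unbounded stepsizes they cover the last iterate only, and we do not know whether the term $\log^{3a}(2K)$ is needed.

## Appendix A. Proof of the Lower Bounds

### A.1 Key Lemmas

Let $R_{i,t}=\lambda_i\mathbb E(\mathbf u_t-\mathbf w^*)_i^2$ and $R_t=\sum_iR_{i,t}$. Write $\mathbf g_t=\mathbf H(\mathbf u_t-\mathbf w^*)+\boldsymbol\xi_t$. The $\boldsymbol\xi_t$ are martingale differences. By Assumptions 3.2 and 3.3,
$$\mathbb E(\boldsymbol\xi_t)_i^2=\lambda_i\nu_{i,t},\qquad\psi_0R_t\le\nu_{i,t}\le\psi R_t+\sigma^2.\tag{A.1}$$

Unrolling (3.1) gives $\mathbf u_t=\mathbf w_0-\sum_{s<t}\eta_{s,t}\mathbf g_s$. The weights and the progress are
$$\eta_{s,t}=\delta_s+h_s\sum_{r=s}^{t-1}c_{s+1}\cdots c_r,\qquad P_t=\sum_{s<t}\eta_{s,t}.$$
The weight $\eta_{s,t}$ is at least $h_s$ and is nondecreasing in $t$. Consequently $\sum_{s\le j<t}\eta_{j,t}\le P_t-P_s$.

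Define functions of $\lambda$ by
$$f_t=1-\lambda\sum_{s<t}\eta_{s,t}f_s,\qquad G_{s,t}=\eta_{s,t}-\lambda\sum_{s<j<t}\eta_{j,t}G_{s,j}.\tag{A.2}$$
Then $(\mathbf u_t-\mathbf w^*)_i=f_t(\lambda_i)(\mathbf w_0-\mathbf w^*)_i-\sum_{s<t}G_{s,t}(\lambda_i)(\boldsymbol\xi_s)_i$, and so
$$R_{i,t}=f_t(\lambda_i)^2R_{i,0}+\lambda_i^2\sum_{s<t}G_{s,t}(\lambda_i)^2\nu_{i,s}.\tag{A.3}$$
We also have
$$(\mathbf w_{t+1}-\mathbf w^*)_i=(1-\delta_t\lambda_i)(\mathbf u_t-\mathbf w^*)_i-\delta_t(\boldsymbol\xi_t)_i.\tag{A.4}$$

Put $b=2-1/a\in(1,2)$. By Assumption 3.1, $\sum_{\lambda_i\le\lambda}\lambda_i^2\asymp\lambda^b$ for $0<\lambda\le1$.

**Lemma A.1.**

(a) If $\lambda P_t\le1/2$, then $1/2\le f_t\le1$. If $\lambda(P_t-P_s)\le1/2$, then $\eta_{s,t}/2\le G_{s,t}\le\eta_{s,t}$.

(b) If $P_t-P_{s_0}\ge1$, then $R_t\gtrsim(P_t-P_{s_0})^{-b}\sum_{s_0\le s<t}\eta_{s,t}^2R_s$.

*Proof.* Part (a) follows from (A.2) by induction on $t$, using $0\le f_s\le1$ and $0\le G_{s,j}\le\eta_{s,j}\le\eta_{s,t}$. For (b), sum (A.3) over the $i$ with $\lambda_i(P_t-P_{s_0})\le1/2$, and apply (a) and (A.1). ∎

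Given a horizon $N'\le N$, we group the steps $0,\dots,N'-1$ as follows.

- The steps are split into consecutive *windows* of length $K$. The last window may be shorter. The *mass* of a window is $\mu(W)=K^{1-a}\sum_{t\in W}h_t$.
- A *run* is a possibly empty union $J$ of consecutive windows with $\prod_{t\in J}c_t\ge1/2$. We put $n(J)=\sum_{W\subset J}\min\{1,\mu(W)\}$.
- From left to right, the windows are split into *epochs*. An epoch is one window followed by the longest possible run. Let $T_e$ be the length of epoch $e$, with $T_e=0$ after the last epoch.

There are at most $2N/K$ windows, and hence at most $2N/K$ epochs. By maximality, the product of $c_t$ over the run of an epoch and the first window of the next is below $1/2$. Thus, if $s$ is in epoch $e$ and $r\ge s$ is in epoch $e+j$,
$$c_{s+1}\cdots c_r\le2^{2-j}.\tag{A.5}$$
In particular, if a set $S$ of steps has $\sum h_s\le A$ within each epoch, then
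$$\sum_{s\in S}(\eta_{s,N'}-\delta_s)\le A\sum_e\sum_{j\ge0}2^{2-j}T_{e+j}\le8AN.\tag{A.6}$$

The following lemma is the core of the argument. It is proved in Appendix B.

**Lemma A.2 (Noise amplification).** There is a constant $C_1$ with the following property for all schedules with lag $K$. If $J$ is a run with $n(J)\ge C_1$, and $R_t\ge\rho>0$ for all $t\in J$, then some $t\in J$ satisfies
$$h_t^2R_t\ge\rho\,|J|^{-17}e^{n(J)/C_1}.$$

In the next two proofs, $\bar\gamma$ is the argument of $k^*$ in the theorem, and
$$P^*=\bar\gamma N/2,\qquad\rho=\tfrac1{16}\|\mathbf w_0-\mathbf w^*\|^2_{\mathbf H_{k^*:\infty}}.$$
We may assume $\rho>0$, and we must show $2\mathcal E\ge\rho$. Since $\lambda_iP^*\le1/2$ for $i>k^*$, Lemma A.1(a) gives
$$R_t\ge\rho\quad\text{whenever }P_t\le P^*.\tag{A.7}$$

### A.2 Proof of Theorem 4.1

Take $C$ large enough that $P^*\ge B$. Suppose first that $P_{N-1}\le P^*$. By Lemma A.1(a) and (A.4), the mean of each of $\mathbf w_1,\dots,\mathbf w_N$ retains at least a quarter of the initial error in every direction $i>k^*$. So does the mean of their average, and $2\mathcal E\ge\rho$.

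Otherwise, let $N'\le N-1$ be the first time with $P_{N'}>P^*$, and use it as the horizon. By (A.7), $R_t\ge\rho$ for $t<N'$. Every window has $\mu(W)\le B$, so (A.6) gives
$$P^*<P_{N'}\le BN+8BNK^{a-1}\big(1+\max_Jn(J)\big).$$
Given any constant $C'$, we can therefore choose $C$ so that some run has $n(J)\ge C_1(C'+17)\log N$. Lemma A.2 then yields a step $t\le N-2$ with $h_t^2R_t\ge\rho N^{C'}$.

Since the schedule is short, $P_N\le2BN^2$. Consider any $i$ with $\lambda_i\le1/(4BN^2)$. By Lemma A.1(a) and (A.4), the coefficient of $-(\boldsymbol\xi_t)_i$ is nonnegative in every $(\mathbf w_r)_i$, and it is at least $h_t/4$ in $(\mathbf w_N)_i$. Hence
$$2\mathcal E(\overline{\mathbf w}_{s:N})\ge\psi_0R_t\Big(\frac{h_t}{4N}\Big)^2\sum_{\lambda_i\le1/(4BN^2)}\lambda_i^2\gtrsim\rho N^{C'-6}.$$
For large $C'$, this gives $2\mathcal E\ge\rho$. ∎

### A.3 Proof of Theorem 4.2

Setting $c_{N-1}=h_{N-1}=0$ preserves the lag and $\mathbf w_N$, and makes $\mathbf u_N=\mathbf w_N$. So it suffices to prove $R_t\ge\rho$ for all $t\le N$.

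Suppose not. Let $N'$ be the first time with $R_{N'}<\rho$, and use it as the horizon. By (A.7), $P:=P_{N'}>P^*\ge1$. We reach a contradiction by bounding $P$, with constants that do not depend on $C$.

**Step 1: light steps.** Lemma A.1(b) and the Cauchy–Schwarz inequality give
$$\rho>R_{N'}\gtrsim P^{-b}\sum_s\eta_{s,N'}^2R_s\ge\rho P^{1/a}/N.$$
Thus $P\lesssim N^a$, and $h_s^2R_s\lesssim\rho N^{2a}$ for all $s<N'$. By Lemma A.2, every run has $n(J)\lesssim\log N$.

Call a step *heavy* if its window is the first of an epoch or has mass at least $1$. Call it *light* otherwise. A light step has $c_s\ge1/2$, so $\delta_s\le2Kh_s$. The $\delta_s$ of all light steps therefore sum to at most $4NK^{a-1}$. Together with (A.6), this gives
$$\sum_{s\text{ light}}\eta_{s,N'}\lesssim NK^{a-1}\log N.\tag{A.8}$$

**Step 2: reduction to large epochs.** Let $\pi_e$ be the sum of $\eta_{s,N'}$ over the heavy steps of epoch $e$. Put $\Lambda_0=M_0K^a\log^{3a}(2K)$, where $M_0$ is a large constant and $\Lambda_0\ge8K^a$. The epochs with $\pi_e<\Lambda_0$ contribute at most $2N\Lambda_0/K$ to $P$.

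For every other epoch, let $j_e=\lceil2\log_2\pi_e\rceil$. Let $t_e$ be the first step of epoch $e+j_e+1$, or $N'$ if there is no such epoch. The heavy steps of $e$ have $\sum h_s\le\pi_e$, so (A.5) gives
$$\pi_e-\sum_{s\text{ heavy in }e}\eta_{s,t_e}\le\pi_e\sum_{j>j_e}2^{2-j}T_{e+j}\le4\sum_{j\ge0}2^{-j/2}T_{e+j}.$$
The right side sums over $e$ to at most $14N$. So the epochs in which the left side exceeds $\pi_e/2$ contribute at most $28N$.

Call the remaining epochs *large*. They satisfy $\pi_e\ge\Lambda_0$ and $\sum_{s\text{ heavy in }e}\eta_{s,t_e}\ge\pi_e/2$.

**Step 3: the noise of a large epoch.** Let $\rho_e$ be the minimum of $R_s$ over epoch $e$. We claim that every large epoch satisfies
$$\sum_{s\text{ in }e}\eta_{s,t_e}^2R_s\gtrsim\frac{\rho_e\pi_e^2}{K\log\pi_e}.\tag{A.9}$$
Let $n$ be the number of windows of mass at least $1$ in the run of $e$. There are at most $K(n+1)$ heavy steps in $e$. If $n\le19C_1\log(3\pi_e)$, then (A.9) follows from the Cauchy–Schwarz inequality.

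Otherwise, let $J$ be the run from the first to the last of these $n$ windows. The first window has $\sum h_s\ge1$, and its steps have $\eta_{s,N'}\ge h_s(|J|-K)/2$. Hence $|J|\le2\pi_e+K\le3\pi_e$. By Lemma A.2, a single term on the left of (A.9) is at least $\rho_e\pi_e^2$.

**Step 4: chaining.** Fix $\Lambda\in\{\Lambda_0,2\Lambda_0,4\Lambda_0,\dots\}$, and suppose that there are large epochs with $\Lambda\le\pi_e<2\Lambda$. Starting with the first, keep every $j$-th of them, where $j=\lceil2\log_2(2\Lambda)\rceil+1$. Denote the kept epochs by $e_1<\dots<e_n$. Epoch $e_{l+1}$ starts no earlier than $t_{e_l}$.

Let $s_l$ be the first step of $e_l$, let $s_l'$ minimize $R_s$ over $e_l$, and let $s'_{n+1}=N'$. Put $\Delta_l=P_{s'_{l+1}}-P_{s_l}$. Then $\Delta_l\ge\Lambda/2\ge1$. Also $\sum_l\Delta_l\le2P$, because the intervals $[s_l,s'_{l+1}]$ with $l$ of the same parity are disjoint. By Lemma A.1(b) and (A.9),
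$$\frac{R_{s'_{l+1}}}{R_{s'_l}}\gtrsim\frac{\Lambda^2}{K\log\Lambda}\,\Delta_l^{-b}.$$

The product of the left sides is $R_{N'}/R_{s_1'}<1$. The geometric mean of the $\Delta_l$ is at most $2P/n$. Taking geometric means therefore gives $(n\Lambda/P)^b\lesssim K\Lambda^{-1/a}\log\Lambda$. Since $b<2$, the large epochs at this scale contribute at most
$$2\Lambda jn\lesssim P\,\big(K\Lambda^{-1/a}\log^3\Lambda\big)^{1/b}.$$
The sum over all scales is $\lesssim P(M_0^{-1/a}\log^3M_0)^{1/b}$. We choose $M_0$ so that it is at most $P/2$.

Adding (A.8) and the contributions from Step 2, we obtain
$$P\lesssim NK^{a-1}\big(\log N+\log^{3a}(2K)\big).$$
For large $C$, this contradicts $P>P^*$.

If all $c_t$ vanish, take $K=1$. Then there are no light steps, and the same argument gives $P\lesssim N$. ∎

## Appendix B. Noise Amplification

### B.1 The State as a Ray

Fix a run $J$ with first step $t_0$. Put $\Pi_t=c_{t_0}\cdots c_t\in[1/2,1]$, with $\Pi_{t_0-1}=1$, and $\tau_t=\sum_{t_0\le r<t}\Pi_r$. Then $(t-s)/2\le\tau_t-\tau_s\le t-s$ for $s\le t$.

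Let $k=MK$, where $M$ is a large integer constant chosen below. In this appendix the index $i$ ranges over $k<i\le2k$. Put $\bar\lambda=\lambda_+k^{-a}$ and $\omega_i=\lambda_i/\bar\lambda$. Then $\omega_i\in[\omega,1]$, where $\omega=2^{-a}\lambda_-/\lambda_+$ does not depend on $M$. For $t\in J$, define
$$p_t=\bar\lambda h_t/\Pi_t,\qquad\ell_t=\Pi_t\delta_t/h_t,\qquad\tilde\tau_t=\tau_t-\ell_t.$$
The lag condition gives $0\le\ell_t\le K$. If $h_t=0$, it forces $\delta_t=0$, and we put $\ell_t=0$.

We encode the state in direction $i$ as the random affine function
$$F_{i,t}(z)=\sqrt{\lambda_i}\,\big[(\mathbf u_t-\mathbf w^*)_i+(z-\tau_t)(\mathbf m_t)_i/\Pi_{t-1}\big].$$
Let $e_z$ denote the function $z'\mapsto z'-z$. Then (3.1) becomes
$$F_{i,t+1}=\mathcal M_{i,t}F_{i,t}-\frac{\sqrt{\lambda_i}h_t}{\Pi_t}(\boldsymbol\xi_t)_i\,e_{\tilde\tau_t},\qquad\mathcal M_{i,t}F=F-\omega_ip_tF(\tau_t)\,e_{\tilde\tau_t}.\tag{B.1}$$
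The noise coefficient has second moment $\omega_i^2p_t^2\nu_{i,t}$.

Let $V_{i,t}(z)=\mathbb EF_{i,t}(z)^2$. Let $D_{i,t}$ be the determinant of the second moment matrix of the intercept and slope of $F_{i,t}$. The Gram determinant of two random variables is at most the product of their second moments. So, for every linear functional $\varphi$ on affine functions,
$$V_{i,t}(z)\cdot\mathbb E\varphi(F_{i,t})^2\ge D_{i,t}\,\varphi(e_z)^2.\tag{B.2}$$

The map $\mathcal M_{i,t}$ has determinant $1-\omega_ip_t\ell_t$ and preserves the value at $\tilde\tau_t$. The formula for the determinant of a rank-one update therefore gives
$$D_{i,t+1}=(1-\omega_ip_t\ell_t)^2D_{i,t}+\omega_i^2p_t^2\nu_{i,t}V_{i,t}(\tilde\tau_t).\tag{B.3}$$

Write $V_t(z)$ and $D_t$ for the geometric means over $i$. Note that $R_t\ge\sum_iV_{i,t}(\tau_t)\ge kV_t(\tau_t)$.

The first lemma says that rays are nearly straight over stretches with little mass. For $s<t$ in $J$, define
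$$\operatorname{bend}(s,t)=\sum_{s<j<t}p_j\big(\ell_j+\min\{j-s+\ell_s,\ t-j+\ell_t\}\big).$$

**Lemma B.1.** Suppose $\operatorname{bend}(s,t)\le1/2$. Let $z=\tau_s-\ell$ and $z'=\tau_t-\ell'$, where $\ell\in\{0,\ell_s\}$ and $\ell'\in\{0,\ell_t\}$. Put $\Phi_i=(\mathcal M_{i,t-1}\cdots\mathcal M_{i,s+1}e_z)(z')$. Then

(a) $|\Phi_i-(z'-z)|\le2\operatorname{bend}(s,t)\,(t-s+\ell+\ell')$;

(b) $V_{i,s}(z)V_{i,t}(z')\ge(1-\omega_ip_s\ell)^2\,\Phi_i^2\,D_{i,s}$.

Put $\theta=1/200$ and $\hat\mu(W)=\min\{\theta,K\sum_{t\in W}p_t\}$. A *block* is a union of consecutive windows of $J$ with $4\theta\le\sum_W\hat\mu(W)\le5\theta$.

**Lemma B.2.** If $M$ is a large enough constant, then every block $\{t',\dots,t''-1\}$ satisfies $D_{t''}\ge2D_{t'}$. Moreover, $D_t\ge D_s/2$ whenever $t'\le s\le t\le t''$.

### B.2 Proof of Lemma A.2

Fix $M$ as in Lemma B.2. Then $\hat\mu(W)\gtrsim\min\{1,\mu(W)\}$. For large $C_1$, the run therefore contains $n'\gtrsim n(J)$ consecutive blocks, with $n'\ge2$. Put $T=|J|$, and note that $T>K$.

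Call a step *active* if $p_t\ge\theta T^{-4}$. The windows without an active step have total $\hat\mu$ below $\theta$. So every block has active steps in at least four windows. If $s<t$ are consecutive active steps, then $\operatorname{bend}(s,t)\le3\theta T^{-2}$, and the error in Lemma B.1(a) is at most $18\theta/T\le1/(4T)$.

*The first block creates a positive determinant.* Its first and last active steps are at least $2K+1$ apart, so $\tilde\tau$ increases by at least $1/2$ between them. Hence two consecutive active steps $s<t$ in this block satisfy $\tilde\tau_t-\tilde\tau_s\ge1/(2T)$. Keeping only the noise of step $s$ in (B.1), and using Lemma B.1(a), we get
$$V_{i,t}(\tilde\tau_t)\ge\omega_i^2p_s^2\nu_{i,s}(4T)^{-2}.$$
By (B.3) and (A.1), $D_{t+1}\gtrsim\rho^2T^{-18}$.

*The last block has a large risk.* Let $s<t$ now be consecutive active steps in the last block. By Lemma B.2, $D_s\gtrsim2^{n'}\rho^2T^{-18}$. Lemma B.1 with $\ell=\ell'=0$ gives $\Phi_i\ge1/4$, so
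$$R_sR_t\ge V_s(\tau_s)V_t(\tau_t)\ge D_s/16.$$
One of the two steps thus has $R\gtrsim2^{n'/2}\rho T^{-9}$. As it is active, it also has $h\gtrsim T^{-4}$, and so $h^2R\gtrsim2^{n'/2}\rho T^{-17}$. Taking $C_1$ large absorbs the constants. ∎

### B.3 Proof of Lemma B.1

Put $F_r=\mathcal M_{i,r-1}\cdots\mathcal M_{i,s+1}e_z$ for $s<r\le t$. For every real $z''$,
$$F_r(z'')=z''-z-\omega_i\sum_{s<j<r}p_jF_j(\tau_j)(z''-\tilde\tau_j).$$
Let $z''=\tau_r-\ell''$ with $0\le\ell''\le\ell_t$, and suppose that $|F_j(\tau_j)|\le2(j-s+\ell)$ for $s<j<r$. Since $XY\le(X+Y)\min\{X,Y\}$ for $X,Y\ge0$,
$$|F_r(z'')-(z''-z)|\le2\sum_{s<j<r}p_j(j-s+\ell)(r-j+\ell''+\ell_j)\le2\operatorname{bend}(s,t)(r-s+\ell+\ell'').$$
With $\ell''=0$, this proves the supposed bound by induction on $r$. With $r=t$ and $\ell''=\ell'$, it proves (a).

For (b), apply (B.2) at time $s$ to $\varphi(F)=(\mathcal M_{i,t-1}\cdots\mathcal M_{i,s}F)(z')$. The later noise is orthogonal to $F_{i,s}$, so $\mathbb E\varphi(F_{i,s})^2\le V_{i,t}(z')$. For both choices of $\ell$, we have $\mathcal M_{i,s}e_z=(1-\omega_ip_s\ell)e_z$. ∎

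### B.4 Proof of Lemma B.2

**Step 1: the gain in one step.** When $D_t>0$, define
$$r_t=\sqrt{V_t(\tau_t)V_t(\tilde\tau_t)/D_t}>0.$$
By (B.2), $r_t\ge\ell_t$. Put $\psi_1=\psi_0\omega^2/4$. We take geometric means in (B.3), using their superadditivity and $\nu_{i,t}\ge\psi_0kV_t(\tau_t)$. This gives
$$\frac{D_{t+1}}{D_t}\ge1-2p_t\ell_t+4\psi_1kp_t^2r_t^2\ge\Big(1-2\min\Big\{p_t\ell_t,\frac1{\psi_1k}\Big\}\Big)\big(1+2\psi_1kp_t^2r_t^2\big),$$
where the second inequality holds because $p_t\ell_t\le\psi_1kp_t^2r_t^2$ whenever $p_t\ell_t\ge1/(\psi_1k)$.

Take $M\ge1/(\psi_1\theta)$. Then the minima sum to at most $\hat\mu(W)$ over each window, and to at most $5\theta$ over the block. For a set $I$ of steps, put $Y(I)=\sum_{j\in I}p_j^2r_j^2$. For $t'\le s\le t\le t''$ with $D_s>0$, we obtain
$$D_t\ge\tfrac12D_s\big(1+2\psi_1k\,Y(\{s,\dots,t-1\})\big).\tag{B.4}$$
This proves the second claim.

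Let $Q$ denote the block, and suppose for contradiction that $D_{t''}<2D_{t'}$. By (B.4), the $D_t$ on the block are positive and within a factor $8$ of each other, and
$$KY(Q)\le\varepsilon:=\frac3{2\psi_1M}.$$
Take $M$ so large that $\varepsilon\le\theta^2$. The Cauchy–Schwarz inequality gives $\sum_{t\in W}p_t\ell_t\le\sqrt{KY(W)}\le\theta$ for each window. Hence this sum is at most $\hat\mu(W)$, and $\sum_{t\in Q}p_t\ell_t\le5\theta$.

**Step 2: $r$ cannot be small at both ends of a straight stretch.** Call a pair $s<t$ in $Q$ *straight* if
$$\sum_{s<j<t}p_j\min\{j-s+\ell_s,\ t-j+\ell_t\}\le\theta.$$
Such a pair has $\operatorname{bend}(s,t)\le6\theta\le1/32$. Put $\Delta=t-s$.

If $\ell_t\le\Delta/8$, then Lemma B.1(a) gives $\Phi_i\ge\Delta/4$ for all choices of $\ell,\ell'$. Multiplying the bounds of Lemma B.1(b) for $(\ell,\ell')=(0,0)$ and $(\ell_s,\ell_t)$, we get
$$r_sr_t\ge\frac{(1-5\theta)\Delta^2}{16\sqrt8}\ge\frac{\Delta^2}{64}.$$
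If instead $\ell_t>\Delta/8$, then $r_t>\Delta/8$ and $\Delta<8K$. So every straight pair satisfies
$$\max\{r_s,r_t\}\ge\Delta/8,\qquad\text{and}\qquad r_sr_t\ge\Delta^2/64\ \text{ if }\Delta\ge8K.\tag{B.5}$$

**Step 3: bending a ray creates noise.** Let $Q'\subset Q$ be a nonempty interval. Let $o$ minimize $r$ over $Q'$, and put $\varrho=\max\{r_o,K\}$. Let $I\subset Q'$ be the largest interval around $o$ whose other points all form straight pairs with $o$. By (B.5), every $j\in I$ satisfies
$$r_j\ge\max\Big\{r_o,\ \frac{|j-o|}8,\ \frac{|j-o|^2}{64\varrho}\Big\}.$$
Recall that $\ell_o\le r_o$. Splitting the sums at $|j-o|=\varrho$, we find an absolute constant $C_0\ge1$ such that
$$\sum_{j\in I}\frac{(|j-o|+\ell_o)^2}{r_j^2}\le C_0\varrho,\qquad\sum_{j\in I'}\frac1{r_j^2}\le\frac{C_0}\varrho.$$
Here $I'=I$ if $r_o\ge K$, and $I'=\{j\in I:|j-o|\ge K\}$ otherwise. The second bound and the Cauchy–Schwarz inequality give
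$$\sum_{j\in I'}p_j\le\sqrt{C_0Y(I)/\varrho}.\tag{B.6}$$

If $I\ne Q'$, some point adjacent to $I$ does not form a straight pair with $o$. Then $\theta<\sum_{j\in I}p_j(|j-o|+\ell_o)\le\sqrt{C_0\varrho Y(I)}$. Thus
$$I\ne Q'\quad\Longrightarrow\quad1/\varrho\le C_0Y(I)/\theta^2.\tag{B.7}$$

**Step 4: the block has too little mass.** Take $M$ so large that $\varepsilon\le\theta^2/(2C_0)$.

Suppose first that $\min_Qr<K$. Apply Step 3 to $Q'=Q$, where $\varrho=K$. By (B.7), $I=Q$. By (B.6), $K\sum_{j\in I'}p_j\le\sqrt{C_0\varepsilon}<\theta$. The other steps of $Q$ meet at most three windows. Hence $\sum_W\hat\mu(W)<4\theta$, a contradiction.

Now suppose that $\min_Qr\ge K$. We prove by induction on the length that every nonempty interval $Q'\subset Q$ satisfies
$$\sum_{j\in Q'}p_j\le\frac{4C_0}\theta Y(Q')+\frac\theta{\min_{Q'}r}.\tag{B.8}$$
By (B.6), $\sum_{j\in I}p_j\le C_0Y(I)/\theta+\theta/r_o$, which proves (B.8) if $I=Q'$. Otherwise, $Q'\setminus I$ consists of at most two shorter intervals, on which $r\ge r_o$. The induction hypothesis gives
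$$\sum_{j\in Q'}p_j\le\frac{4C_0}\theta Y(Q'\setminus I)+\frac{C_0}\theta Y(I)+\frac{3\theta}{r_o}\le\frac{4C_0}\theta Y(Q'),$$
where the last inequality holds by (B.7).

Finally, (B.8) with $Q'=Q$ gives $\sum_W\hat\mu(W)\le4C_0\varepsilon/\theta+\theta\le3\theta$, again a contradiction. ∎

## Appendix C. Proof of the Upper Bounds

### C.1 An Energy Inequality

Fix constant parameters and an eigenvalue $\lambda$. Put $p=h\lambda$, $d=\delta\lambda$ and $q=h+\delta$. The mean dynamics maps the error and momentum $(u,m)$ to
$$m'=cm-pu,\qquad u'=(1-d)u+m'.$$
The noise enters along the vector $(q,h)$.

**Lemma C.1.** Suppose $p,d\le1/2$, and put $E(u,m)=pu^2-pum+(1-d/2)m^2$. Then $E(u,m)\ge(1-p/3)pu^2$, $E(u,m)\ge m^2/2$ and $E(q,h)\le h(h+qd)$. Moreover,
$$E(u',m')\le\big(1+(1-c)p\big)E(u,m)-pd\,u^2.$$

*Proof.* The first two bounds follow by completing the square, and the third by substitution. Expanding gives
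$$E(u',m')=E(u,cm)-pd(2-d-p/2)u^2.$$
In addition,
$$E(u,cm)-E(u,m)=(1-c)\big[pum-(1-d/2)(1+c)m^2\big]\le(1-c)p^2u^2/3,$$
which is at most $(1-c)pE(u,m)$. ∎

### C.2 Proof of Theorem 4.4

All constants in this subsection are absolute.

**The total noise.** Put $\nu_t=\psi R_t+\sigma^2$. Let $E_{i,t}$ be $1/h$ times the expected energy of the state in direction $i$. Then $E_{i,0}=R_{i,0}$. By Lemma C.1, $E_{i,t}\ge\frac56R_{i,t}$ and
$$E_{i,t+1}\le(2-c)E_{i,t}-\delta\lambda_iR_{i,t}+\lambda_i(h+q\delta\lambda_i)\nu_t.$$
Let $g=1/N+5\psi h\sum_{i>k_0}\lambda_i$. For a sequence $X_t$, write $\hat X=\sum_{t<N}(2-c+g)^{-t-1}X_t$. Summing the last display with these weights, we obtain
$$(5g/6+\delta\lambda_i)\hat R_i\le R_{i,0}+\lambda_i(h+q\delta\lambda_i)\hat\nu.$$

Divide by $5g/6+\delta\lambda_i$ and sum over $i$. The terms with $q$ contribute at most $q\operatorname{tr}(\mathbf H)\hat\nu\le\hat\nu/(4\psi)$. The terms with $h$ and $i\le k_0$ contribute at most $h\hat\nu/\delta$ each, hence at most $\hat\nu/(4\psi)$ in total. By the choice of $g$, those with $i>k_0$ also contribute at most $\hat\nu/(4\psi)$. So $\hat R\le\frac65NR_0+3\hat\nu/(4\psi)$. Since $\hat\nu\le\psi\hat R+N\sigma^2$, it follows that
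$$\sum_{t<N}\nu_t\le(2-c+g)^N\hat\nu\lesssim N\exp\Big(5\psi\Gamma\sum_{i>k_0}\lambda_i\Big)(\psi R_0+\sigma^2).\tag{C.1}$$

**The bias.** Run the mean dynamics from $(1,0)$, so that $u_t=f_t$. By Lemma C.1, $|f_t|\lesssim1$ and $|m_t|\lesssim\sqrt p$ for $t\le N$. The quantity $(1-c)u+cm$ decreases by exactly $(p+(1-c)d)u$ in each step. Telescoping gives
$$\Big|\frac1{N-s}\sum_{t=s}^{N-1}f_t\Big|\lesssim\min\Big\{1,\frac{1/N+\sqrt p}{Np}\Big\}\lesssim\min\Big\{1,\frac1{\sqrt{\Gamma N\lambda}}\Big\}.$$
By (A.4), the squared $\mathbf H$-norm of $\mathbb E\overline{\mathbf w}_{s:N}-\mathbf w^*$ is therefore $\lesssim\mathrm{Bias}$.

**The variance.** The first step maps $(1,0)$ to $(1,0)-\lambda(q,h)$. Hence $\lambda G_{r,t}=f_{t-r-1}-f_{t-r}$, and sums of $\lambda G_{r,t}$ over consecutive $t$ telescope. By (A.2) and $P_N\le2\Gamma N$, we have $|1-f_t|\lesssim\min\{1,\Gamma N\lambda\}$. Also $\delta\lambda\le\min\{1,\Gamma N\lambda\}$.

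By (A.4), the coefficient of $(\boldsymbol\xi_r)_i$ in $(\overline{\mathbf w}_{s:N})_i$ thus has absolute value $\lesssim\min\{1,\Gamma N\lambda_i\}/(N\lambda_i)$. The noise contributes at most a constant times
$$N^{-2}\sum_i\min\{1,\Gamma N\lambda_i\}^2\sum_{r<N}\nu_r,$$
which is $\lesssim\mathrm{Var}$ by (C.1). ∎

### C.3 Proof of Corollary 4.6

The lower bounds follow from Theorem 4.1. For part 2, take $\mathbf w_0-\mathbf w^*$ along the eigenvector with index $k^*+1$, with squared $\mathbf H$-norm $\lambda_{k^*+1}^\zeta$. This target is in $\mathcal S_\zeta$, and $\lambda_{k^*+1}\gtrsim1/(\gamma_KN\log N)$.

For the upper bounds, take $\Gamma=\varepsilon K^{a-1}\log N$ for a small constant $\varepsilon>0$, with $h=\Gamma/N$, $c=1-8/N$ and $\delta=Kh$. When $K=1$, we may instead take $\delta=0$ or $\delta=h/c$. Since $a\vartheta<1$, we have $Kh\to0$. So for large $N$ the schedule is $B$-short and Theorem 4.4 applies.

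We have $\sum_{i>k_0}\lambda_i\lesssim K^{1-a}$, and therefore
$$\mathrm{Var}\lesssim N^{O(\varepsilon)}(\Gamma N)^{1/a}/N.$$
For small $\varepsilon$ this tends to zero, because $1+(a-1)\vartheta<a$. Under the condition of part 2, it is $O((\Gamma N)^{-\zeta})$.

Finally, $\mathrm{Bias}=\sum_iR_{i,0}\min\{1,1/(\Gamma N\lambda_i)\}$. This tends to zero in part 1. In part 2 we have $\zeta<1$, and summing over dyadic ranges of eigenvalues gives $\mathrm{Bias}\lesssim(\Gamma N)^{-\zeta}$. ∎

### C.4 Proof of Theorem 5.1

The lower bounds follow from Theorem 4.2 with $K=1$, choosing the target as in Section C.3. It remains to construct a heavy ball schedule. We may assume that $N$ is large.

**The schedule.** Put $\varepsilon=(1-1/a)/10$ and $\Lambda=\varepsilon_1N\log N$, where $\varepsilon_1$ is a small constant. Let $n=\lceil\log_2\Lambda\rceil$, and for $0\le j\le n$ put
$$\Lambda_j=2^{j-n}\Lambda,\qquad T_j=\Big\lfloor\tfrac14(1-2^{-\varepsilon})\,2^{-\varepsilon(n-j)}N\Big\rfloor,\qquad\Gamma_j=\Lambda_j/T_j.$$
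Cycle $j=1,\dots,n$ has two phases of $T_j$ steps each.

1. The first phase uses $h=\Gamma_j/T_j$ and $c=1-3/T_j$. Its first step uses $c=0$, which clears the momentum.
2. The second phase is SGD: it uses $c=0$ and the stepsize $h'=\Gamma_jN^{-4\varepsilon}$.

The cycles take at most $N/2$ steps, and the remaining steps use $c=h=0$. We have
$$T_j\ge N^{1-2\varepsilon},\qquad\Gamma_j\lesssim\varepsilon_1\log N,\qquad\Lambda_j^{1/a}/T_j\le N^{-7\varepsilon}.$$

Let $R_i^{(j)}$ and $R^{(j)}$ be the values of $R_{i,t}$ and $R_t$ after cycle $j$. We show that
$$R_i^{(j)}\le A_j(\lambda_i)R_i^{(j-1)}+v_{j,i}R^{(j-1)},\tag{C.2}$$
where $A_j$ is the squared multiplier of the mean dynamics over the cycle, and the $v_{j,i}$ are small.

**The multiplier.** By Lemma C.1, $f_t^2\le e^{4h\lambda}$ during the first phase. The second phase only contracts. Since $h\le N^{-1/2}$ in every cycle, each product of distinct $A_j$ is at most $2$.

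If $\lambda\ge9/\Lambda_j$, then $(1-c)^2\le p\le1$. The quadratic form $pu^2+(1-c-p)um+cm^2$ is then at least $pu^2/2$. A direct calculation shows that each step multiplies this form by $c$. Hence
$$A_j(\lambda)\le2e^{-3}\le1/8\quad\text{for }9/\Lambda_j\le\lambda\le\lambda_1.\tag{C.3}$$

**The noise.** In the first phase, Lemma C.1 gives $\lambda^2G_{s,t}^2\le2h\lambda$. By (A.3),
$$R_t\le2R^{(j-1)}+2\psi h\operatorname{tr}(\mathbf H)\sum_sR_s,$$
where the sum is over the earlier steps of the phase. For small $\varepsilon_1$, Grönwall's inequality gives $R_t\le N^\varepsilon R^{(j-1)}$.

In the second phase, the steps of that phase satisfy $\lambda^2\sum_sG_{s,t}^2\le h'\lambda$. Since $\psi h'\operatorname{tr}(\mathbf H)\le1/2$, we get $R_t\le2N^\varepsilon R^{(j-1)}$ by induction. So (C.2) holds with
$$v_{j,i}\lesssim N^\varepsilon\lambda_i\big(\Gamma_je^{-h'T_j\lambda_i}+h'\big).$$
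Since $\sum_i\lambda_ie^{-z\lambda_i}\lesssim z^{1/a-1}$ for all $z>0$, this gives $\sum_iv_{j,i}\lesssim N^{-2\varepsilon}$.

The cycle makes progress at most $2\Lambda_j$, and its weights $\eta_{s,t}$ are at most $\Gamma_j$. For $\lambda_i\le1/(4\Lambda_j)$, Lemma A.1(a) therefore lets us also take $v_{j,i}\lesssim N^\varepsilon\lambda_i^2\Lambda_j^2/T_j$. Combining the two bounds and using $\zeta\le b$, we obtain
$$\sum_{i:\lambda_i\le\lambda}v_{j,i}\lesssim N^{-2\varepsilon}\min\{1,\Lambda_j\lambda\}^\zeta\quad\text{for all }\lambda>0.\tag{C.4}$$

**Combining the cycles.** Suppose that $l\le j$, and that numbers $v_i\ge0$ satisfy $\sum_{\lambda_i\le\lambda}v_i\le\min\{1/\Lambda_l,\lambda\}^\zeta$ for all $\lambda$. Split the spectrum at the points $9/\Lambda_r$, for $l\le r\le j$. By (C.3) and $2^\zeta<8$,
$$\sum_iv_i\prod_{l<r\le j}A_r(\lambda_i)\lesssim\sum_{r=l}^j8^{-(j-r)}\Lambda_r^{-\zeta}\lesssim\Lambda_j^{-\zeta}.$$

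Now unroll (C.2). We apply the last bound to the initial error with $l=0$, using $\mathbf w^*\in\mathcal S_\zeta$ and $\Lambda_0\asymp1$. We apply it to the noise of cycle $l$ using (C.4). With $Z_j=\Lambda_j^\zeta R^{(j)}$, the result is
$$Z_j\lesssim1+N^{-2\varepsilon}\sum_{l<j}Z_l.$$
There are $O(\log N)$ cycles, so $Z_n\lesssim1$. Hence $\mathcal E(\mathbf w_N)=R^{(n)}/2\lesssim(N\log N)^{-\zeta}$. ∎
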